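# Counting Divisions of Chores That Small Groups Cannot Improve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ agents with additive utilities divide $m$ divisible chores. An allocation is *$k$-wise optimal* if no group of at most $k$ agents can reach a Pareto improvement by trading among themselves. We ask how many consumption graphs such allocations can have.

For non-degenerate values, the answer comes from extremal graph theory. Let $E$ be the largest number of edges in an $n$-vertex graph with no cycle of length at most $k$. For every $m\ge E$, the maximum number of $k$-wise optimal consumption graphs lies between $(m/E)^E$ and $(C_k m/E)^E$, where $C_k$ depends only on $k$. For fixed $n$, the graphs can be listed with $O(m^{E+1})$ operations.

We also count indivisible allocations more precisely in two cases. For three agents, bilateral trade and non-degenerate values, we find the exact maximum when $m$ is a power of $3$. For fixed $n$ and independent random values with a regular density, we find the order of the expected number of $k$-wise optimal allocations giving everyone a constant fraction of the chores.

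## List of Symbols

| Symbol | Meaning |
|---|---|
| $[n]$, $[m]$ | Agents and chores |
| $\mathbf v$ | Values; $v_{i,j}<0$ is the value of chore $j$ for agent $i$ |
| $G=(T_j)_{j\in[m]}$ | Consumption graph; $T_j$ is the set of agents who do a part of $j$ |
| $\pi(\mathcal C)$ | Product of the disutility ratios along a cycle $\mathcal C$ |
| $\mathcal F_k(\mathbf v)$ | Indivisible $k$-wise optimal allocations, as a subset of $[n]^m$ |
| $E=\mathrm{ex}_k(n)$ | Largest number of edges in a simple graph on $[n]$ with no cycle of length $\le k$ |

## 1 Introduction

Pareto optimality excludes every improving trade, including trades that require all agents to act together. When agents can meet only in small groups, exchange may stop earlier. The allocations where it stops are called pairwise optimal or, for groups of size $k$, $k$-wise optimal [Fe73, GS82].

These allocations also appear inside fair division algorithms. To compute competitive divisions of chores, Brânzei and Sandomirskiy [BS19] solve the two-agent problem for every pair of agents and combine the solutions in all possible ways. For fixed $n$, this gives $O(m^{n(n-1)/2})$ candidate consumption graphs. The construction tests only bilateral trades, and a non-degenerate problem has just $O(m^{n-1})$ Pareto optimal graphs.

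What lies between the exponents $n(n-1)/2$ and $n-1$? In other words, how many graphs survive if we test all sub-problems with three agents, or with $k$ agents?

### 1.1 Our Contributions

We call a consumption graph $k$-wise optimal if it belongs to a $k$-wise optimal allocation. Trades may involve fractions of chores even if the initial allocation is indivisible. Non-degeneracy, defined in Section 2, holds for all matrices outside a set of measure zero.

**Theorem 1 (Main Theorem).** *There is an absolute constant $c$ with the following property. Let $k,n\ge2$, $E=\mathrm{ex}_k(n)$ and $m\ge E$.*

1. *Every non-degenerate $\mathbf v\in\mathbb R_{<0}^{n\times m}$ has at most $\big(2^{ck^2}m/E\big)^E$ $k$-wise optimal consumption graphs.*
2. *Some non-degenerate $\mathbf v$ has at least $(m/E)^E$ indivisible $k$-wise optimal allocations.*
3. *For fixed $n$ and non-degenerate $\mathbf v$, all $k$-wise optimal graphs can be listed with $O(m^{E+1})$ operations.*

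For fixed $n$, the maximum is therefore $\Theta(m^E)$. Classical results [FS13] give the following exponents.

| Group size $k$ | $2$ | $3$ | $4,5$ | $6,7$ | $10,11$ | $\ge n$ |
|---|---|---|---|---|---|---|
| Exponent $E$ | $\binom n2$ | $\lfloor n^2/4\rfloor$ | $\Theta(n^{3/2})$ | $\Theta(n^{4/3})$ | $\Theta(n^{6/5})$ | $n-1$ |

The statement that groups of size $2r$ give an exponent of order $n^{1+1/r}$ is equivalent to the girth conjecture of Erdős. Our proof does not need the value of $E$.

In the smallest case where $k$-wise and Pareto optimality differ, we get an exact answer.

**Theorem 2 (Three Agents).** *A non-degenerate problem with three agents and $m$ chores has at most*
$$\binom{m+2}{2}+\frac{m^3-m}{24}$$
*indivisible pairwise optimal allocations. The bound is attained whenever $m$ is a power of $3$.*

Random problems behave differently from the worst case: groups of three already give the exponent of the Pareto frontier.

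**Theorem 3 (Random Values).** *Fix $n\ge3$ and $0<\delta<1/n$. Let the numbers $\ln|v_{i,j}|$ be independent, with a fixed common density that is bounded, continuous and positive on $\mathbb R$. Consider the indivisible $k$-wise optimal allocations in which everyone gets at least $\delta m$ chores. As $m\to\infty$, their expected number is $\Theta\big(m^{(n-1)(n+2)/4}\big)$ for $k=2$, and $\Theta(m^{n-1})$ for $k\ge3$.*

***Overview of the proof.*** For the lower bound, we place chores on the edges of a graph without short cycles. A small group cannot trade around a long cycle, so the edges can be divided independently. For the upper bound, we observe that *any* collection of independent choices must avoid short cycles, since a cycle is profitable in one of its two directions.

***Our method and existing techniques.*** Given this observation, Natarajan's version of Sauer's lemma [Na89] yields the exponent for fixed $n$, but it loses a factor $n^{\Theta(E)}$. The main work is to remove that factor. We use the fact that independent choices among *many* agents are especially scarce. An entropy argument then repeatedly replaces the number of possible owners of a chore by its square root, at a summable cost.

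***Applications to fair division.*** For non-degenerate values, the family computed in [BS19] consists exactly of the pairwise optimal graphs in which every agent works (Lemma 5). Both exponents in their bound on its size are attained (Corollary 10). Discarding the graphs that $k$ agents can improve lowers the worst-case exponent to $\mathrm{ex}_k(n)$, which equals $n-1$ only for $k\ge n$.

**Organization of the paper.** Section 2 collects the tools. Section 3 derives Theorem 1 from a combinatorial bound, which is proved in Section 4. Sections 5 and 6 prove Theorems 2 and 3. Section 7 shows that ties can raise the exponent.

### 1.2 Related Work

**Trade in small groups.** Feldman [Fe73] and Goldman and Starr [GS82] give conditions under which optimality for small groups implies Pareto optimality. Beynier et al. [BB+18] study cyclic deals with whole items, which lead to different notions of optimality.

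**Enumerating consumption graphs.** The exponent $n-1$ for $k=n$ follows from the count of cells in a tropical hyperplane arrangement [DS04]. Bounds with exponent $\binom n2$ are used in [BS19, SS22, GM22]. Sandomirskiy and Segal-Halevi [SS22] note that pairwise thresholds exclude only the two-agent cycles. We know of no earlier tight count for $2<k<n$.

**Reverse-free codes.** The closest combinatorial work is by Füredi, Kantor, Monti and Sinaimeri [FKMS10]. They study codes in which no two words carry the same two distinct letters at the same two positions in opposite orders. For non-degenerate values, $\mathcal F_2(\mathbf v)$ is such a code. Over a fixed alphabet of $n$ letters, they obtain the order $m^{\binom n2}$. The exponent for $k=2$ is thus theirs, and our lower bound extends their idea of reserving a block of positions for each pair of letters. Cibulka [Ci13] treats words without repeated letters, where $m\le n$.

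**Sauer-type lemmas.** We use a version of Sauer's lemma due to Daniely, Schapira and Shahaf [DSS15]. Shortening lists of possible labels is an idea from multiclass learning [BC+22]. Bounds that use only a dimension of the family must depend on the alphabet size; see [HMMS26] for a sharp one.

## 2 Preliminaries

An allocation is a matrix $\mathbf z\ge0$ with $\sum_i z_{i,j}=1$ for each chore $j$. It gives agent $i$ the utility $\sum_j v_{i,j}z_{i,j}$. Its consumption graph joins $j$ to the agents in $T_j=\{i:z_{i,j}>0\}$. An agent without edges is *lonely*. An indivisible allocation is identified with the word $x\in[n]^m$ listing the owners. We write $\log$ for the binary logarithm.

An allocation is *$k$-wise optimal* if it is not Pareto dominated by an allocation that differs from it in at most $k$ bundles. For $k=2$ we say *pairwise optimal*.

### 2.1 Short trading cycles

A *trading cycle* is a sequence $\mathcal C=(i_1,j_1,\dots,i_L,j_L)$ of $L\ge2$ distinct agents and $L$ distinct chores. Agent $i_l$ passes a part of $j_l$ to $i_{l+1}$, where $i_{L+1}=i_1$. Put
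$$\pi(\mathcal C)=\prod_{l=1}^L\frac{|v_{i_l,j_l}|}{|v_{i_{l+1},j_l}|}.$$
As in [BS19], $\mathbf v$ is *non-degenerate* if $\pi(\mathcal C)\neq1$ for all $\mathcal C$. The cycle is *profitable* in a graph $(T_j)$ if $\pi(\mathcal C)>1$ and $i_l\in T_{j_l}$ for all $l$. By [BS19, Section 2.5], an allocation is Pareto optimal if and only if no cycle is profitable in its consumption graph.

For a graph $(T_j)$ and $i\ne i'$, define
$$R_{i,i'}=\max\{|v_{i,j}|/|v_{i',j}| : i\in T_j\},$$
with $R_{i,i'}=0$ if $i$ is lonely.

**Lemma 4.** *The following are equivalent:*

1. *The allocation is $k$-wise optimal.*
2. *No cycle with at most $k$ agents is profitable in its consumption graph.*
3. *The product of $R$ along any closed walk of at most $k$ steps is at most $1$.*

*Proof.* Apply the criterion of [BS19] to each group of at most $k$ agents dividing their pooled bundles. Rescaling a chore does not change $\pi$, so the first two conditions are equivalent.

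The third condition clearly implies the second. Conversely, take a closed walk violating the third and insert the chores attaining the maxima. The resulting directed walk splits into simple cycles, one of which has product above $1$. That cycle has at least two agents, so it is profitable. ∎

Call a product of non-empty sets a *box*. A trading cycle uses one owner of each of its chores. Hence

$$(T_j)_{j\in[m]}\text{ is $k$-wise optimal}\iff T_1\times\dots\times T_m\subseteq\mathcal F_k(\mathbf v).\tag{1}$$

**Example.** Give chore $i$ to agent $i$ in the problem
$$\mathbf v=\begin{pmatrix}-2&-5&-1\\-1&-2&-6\\-7&-1&-2\end{pmatrix}.$$
The bilateral trades have products $4/5$, $4/6$ and $4/7$, so the allocation is pairwise optimal. Yet passing each chore to the next agent halves everyone's disutility.

For $3\le n\le m$, Algorithm 2 of [BS19] chooses positive thresholds with $\theta_{i,i'}\theta_{i',i}=1$. It forms the graph $G_\theta$ joining $i$ to $j$ when $|v_{i,j}|\le\theta_{i,i'}|v_{i',j}|$ for all $i'\ne i$. It outputs all such graphs without isolated nodes.

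**Lemma 5.** *For non-degenerate $\mathbf v$, this output is the set of pairwise optimal graphs without lonely agents.*

*Proof.* In $G_\theta$ we have $R\le\theta$, so Lemma 4 gives pairwise optimality.

Conversely, let $G$ be pairwise optimal without lonely agents. Put $\theta_{i,i'}=\sqrt{R_{i,i'}/R_{i',i}}$. Then $\theta\ge R$, so $G\subseteq G_\theta$. Suppose that $(i,j)\in G_\theta\setminus G$, and let $i'$ own $j$ in $G$. Then
$$|v_{i',j}|/|v_{i,j}|\ge\theta_{i',i}\ge R_{i',i}\ge|v_{i',j}|/|v_{i,j}|.$$
So $j$ attains $R_{i',i}$, and $R_{i,i'}R_{i',i}=1$. The chore of $i$ attaining $R_{i,i'}$ differs from $j$. These two chores give a cycle with product $1$, a contradiction. ∎

### 2.2 Sparse systems

Fix $k\ge2$. An indexed collection $(T_h)$ of sets of agents is a *sparse system* if its bipartite incidence graph has no cycle of length at most $2k$. For $u\ge2$, let $\mathrm{ex}_k(n,u)$ be the largest number of members in a sparse system of $u$-element subsets of $[n]$. Thus $\mathrm{ex}_k(n,2)=E$.

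**Lemma 6.** *Let $(T_h)$ be a sparse system of non-empty subsets of $[n]$.*

1. *Let $i_1,\dots,i_L$ be distinct, $2\le L\le k$, and $i_{L+1}=i_1$. If $\{i_l,i_{l+1}\}\subseteq T_{h_l}$ for all $l$, then $h_1=\dots=h_L$.*
2. *Replacing each $T_h$ by a sparse system of its subsets gives a sparse system.*
3. $\sum_h(|T_h|-1)\le E$.
4. *Let $u,t\ge2$ be integers and $r=(ut)^{2k}$. If all $T_h$ have size $r$, their number is at most $2\,\mathrm{ex}_k(n,u)/(rt^2)$.*

*Proof.* For item 1, suppose that the indices are not all equal, and merge cyclically consecutive equal indices. We get a closed walk of length at most $2k$ in the incidence graph. It never immediately retraces an edge, so its edges contain a cycle, a contradiction.

For item 2, a short cycle in the new system would lie within one of the inserted systems by item 1. For item 3, replace each $T_h$ by the edges of a spanning tree.

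For item 4, choose $rt^2$ independent uniform $u$-element subsets of an $r$-element set. A given pair lies in a given subset with probability at most $(u/r)^2$. The expected number of cycles of length at most $2k$ is therefore at most
$$\sum_{L=2}^k r^L(rt^2)^L(u/r)^{2L}=\sum_{L=2}^k(ut)^{2L}\le2r\le rt^2/2.$$
Take an outcome with at most this many short cycles and delete one set from each. A sparse system with at least $rt^2/2$ members remains. Insert a copy of it into every $T_h$ and apply item 2. ∎

## 3 Counting $k$-wise Optimal Graphs

For $\mathcal F\subseteq[n]^m$, let $\mathcal F|_S$ be its projection to the coordinates in $S$. A *pattern* of $\mathcal F$ is a system $(T_j)_{j\in S}$ such that
$$|T_j|\ge2\ \text{ for all } j\in S,\qquad \prod_{j\in S}T_j\subseteq\mathcal F|_S.$$
A non-empty family has the empty pattern. We call $\mathcal F$ *thin* if all its patterns are sparse. Subfamilies and projections of a thin family are thin.

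**Lemma 7.** *If $\mathbf v$ is non-degenerate, then $\mathcal F_k(\mathbf v)$ is thin.*

*Proof.* Suppose that a pattern contains a cycle $\mathcal C=(i_1,j_1,\dots,i_L,j_L)$ with $L\le k$. Then one member of $\mathcal F_k(\mathbf v)$ gives every $j_l$ to $i_l$, and another gives every $j_l$ to $i_{l+1}$. Lemma 4 yields $\pi(\mathcal C)\le1$ and $1/\pi(\mathcal C)\le1$, contradicting non-degeneracy. ∎

The upper bound rests on the following result, proved in Section 4.

**Proposition 8.** *For an absolute constant $c_1$ and every $m$, a thin family in $[n]^m$ contains at most $2^{c_1k^2E}\binom{m+E}{E}$ boxes.*

The lower bound comes from gluing small problems.

**Lemma 9.** *Let $(T_h)$ be a sparse system. For each $h$, let $\mathbf v^h$ be a non-degenerate problem with agents $T_h$ and its own set of chores. There is a non-degenerate problem $\mathbf v$, with agents $[n]$ and all these chores, such that $\prod_h\mathcal F_k(\mathbf v^h)\subseteq\mathcal F_k(\mathbf v)$.*

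*Proof.* Raise the disutilities in each $\mathbf v^h$ to a small positive power and multiply them by $3/2$. They now lie in $(1,2)$, and the same cycles are profitable. Give the agents outside $T_h$ disutilities above $2^k$ for the chores of $\mathbf v^h$. A small perturbation makes the matrix non-degenerate and preserves all strict inequalities.

Suppose that an allocation in the product has a profitable cycle with at most $k$ agents. The numerator of $\pi$ is below $2^k$, so each chore is passed within its own set $T_h$. By Lemma 6(1), the whole cycle lies in one problem $\mathbf v^h$, which is impossible. ∎

### 3.1 Proof of Theorem 1

*Item 1.* Combine (1), Lemma 7 and Proposition 8 with the bound $\binom{m+E}{E}\le(6m/E)^E$ for $m\ge E$.

*Item 2.* Take a graph on $[n]$ with $E$ edges and no cycle of length at most $k$. Distribute the chores among its edges, giving each at least $\lfloor m/E\rfloor$. A non-degenerate two-agent problem with $q$ chores has $q+1$ indivisible Pareto optimal allocations: sort the chores by the ratio of disutilities and split the list anywhere. Lemma 9 gives at least $(\lfloor m/E\rfloor+1)^E\ge(m/E)^E$ allocations.

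*Item 3.* We may assume $k\le n$. Choose $T_1,T_2,\dots$ by depth-first search, maintaining $R$. Abandon a branch as soon as the third condition of Lemma 4 fails. Deleting chores preserves that condition, so no graph is lost.

The surviving nodes at depth $j$ are the $k$-wise optimal graphs for the first $j$ chores. By Proposition 8, there are $O(m^E)$ of them. For fixed $n$, testing the children of a node takes $O(1)$ operations and printing a graph takes $O(m)$. ∎

### 3.2 Agent-item parity

The parity that [BS19] established for Pareto optimal graphs holds for every group size.

**Corollary 10.** *Fix $k\ge2$. Over non-degenerate problems, the maximum number of $k$-wise optimal graphs without lonely agents is $\Theta(m^{\mathrm{ex}_k(n)})$ for fixed $n\ge2$, and $\Theta(n^{\mathrm{ex}_k(m)})$ for fixed $m\ge2$.*

*Proof.* An extremal graph has no isolated vertex. So for fixed $n$, it suffices to repeat the proof of item 2 with the $q-1$ splits that give both endpoints a chore.

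For fixed $m$, transpose the problem. Read a trading cycle backwards, so that $j_l$ passes $i_l$ to $j_{l-1}$. It requires the same edges $(i_l,j_l)$ and has the same product. Hence $\mathbf v$ and $\mathbf v^T$ have the same $k$-wise optimal graphs without isolated nodes. ∎

## 4 Thin families

We begin with two Sauer-type inequalities. The first is essentially that of [DSS15], and the second follows by the same induction. Both are proved in the Appendix.

**Lemma 11.** *Let $\mathcal F\subseteq[n]^m$.*

1. *For $r\ge2$, $|\mathcal F|$ is at most $(r-1)^m$ times the number of patterns whose sets all have size $r$.*
2. *The number of boxes in $\mathcal F$ is at most $\sum 2^{|S|}$, summed over all patterns $(T_j)_{j\in S}$.*

The next lemma is the central step.

**Lemma 12.** *For an absolute constant $c_0$, every non-empty thin $\mathcal F\subseteq[n]^m$ and every integer $u\ge2$ satisfy*
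$$\log|\mathcal F|\le6\,\mathrm{ex}_k(n,u)+c_0k^2m\log u.$$

*Proof.* Put $D=\mathrm{ex}_k(n,u)$. Let $f(t)$ be the maximum of $\log|\mathcal F|$ over non-empty thin families with at most $m$ coordinates, each taking at most $2^t$ values in $[n]$. Fix an even $t\ge2$ and a family $\mathcal F$ attaining $f(t)$. Put
$$r=(ut)^{2k},\qquad\lambda=\log(2r).$$

*Step 1: a bound for all projections.* Let $S$ be any set of coordinates. By Lemma 6(4), in a pattern whose sets have size $r$, the sizes add up to at most $2D/t^2$. Each element has at most $2^t$ possible values. Thus $\mathcal F|_S$ has at most $2^{|S|}2^{2D/t}$ such patterns, and Lemma 11(1) gives
$$\log\big|\mathcal F|_S\big|\le\lambda|S|+2D/t.\tag{2}$$

*Step 2: revealing a few owners.* Let $X$ be uniform on $\mathcal F$, and let $H$ denote entropy. Start with $S=\emptyset$, and keep adding a coordinate $j$ with $H(X_j\mid X_S)>2\lambda$ while one exists. The chain rule and (2) give
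$$2\lambda|S|\le H(X_S)\le\lambda|S|+2D/t.$$
Hence $H(X_S)\le4D/t$. Moreover, $H(X_j\mid X_S)\le2\lambda$ for every $j$.

*Step 3: shortening the lists.* Call $j$ *exceptional* if the realized value of $X_j$ has conditional probability below $2^{-t/2}$ given $X_S$. By Markov's inequality, this happens with probability at most $\eta=4\lambda/t$. Let $B$ be the random set of exceptional coordinates.

An event of probability $p$ has entropy at most $2\sqrt p$, so $H(B)\le2m\sqrt\eta$. Applying (2) to each value of $B$ gives
$$H(X_B\mid B)\le\lambda\eta m+2D/t.$$
Given $X_S$ and $B$, the coordinates outside $B$ range over a thin family, and each takes at most $2^{t/2}$ values. Their conditional entropy is at most $f(t/2)$. Adding the four contributions to $H(X)=f(t)$, we get
$$f(t)\le f(t/2)+\frac{6D}{t}+4m\left(\sqrt{\frac\lambda t}+\frac{\lambda^2}{t}\right).\tag{3}$$

*Step 4: summation.* Let $t_0=\lceil\log u\rceil$, and apply (3) with $t=2^st_0$ for $s=1,2,\dots$. Here $\lambda\le1+2k(2t_0+s)\le7kst_0$. Since $f(t_0)\le mt_0$, every such $t$ satisfies
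$$f(t)\le mt_0+6D+4m\sum_{s\ge1}\left(\sqrt{\frac{7ks}{2^s}}+\frac{49k^2s^2t_0}{2^s}\right)\le6D+c_0k^2m\log u.$$
Once $2^t\ge n$, the restriction on the number of values is vacuous. ∎

To count boxes, we encode the patterns themselves as short words.

*Proof of Proposition 8.* The *shape* of a pattern $(T_j)_{j\in S}$ is the vector with entries $|T_j|-1$ on $S$ and $0$ elsewhere. By Lemma 6(3), its entries sum to at most $E$. Hence $|S|\le E$, and there are at most $\binom{m+E}{E}$ shapes.

Fix a shape. Encode each pattern of this shape as a word whose $j$-th block lists $T_j$ in increasing order. These words have a common length of at most $2E$. We claim that they form a thin family $\mathcal W$.

Let $(U_{j,s})$ be a pattern of $\mathcal W$, where $(j,s)$ denotes position $s$ of block $j$. No word repeats an agent within a block, so the sets $U_{j,s}$ with the same $j$ are pairwise disjoint. For each block that occurs, let $U_j$ be their union.

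Choose one agent from each $U_j$. Some word of $\mathcal W$ contains all the chosen agents in their respective blocks. That word encodes a pattern of $\mathcal F$, so the choice extends to a member of $\mathcal F$. Thus $(U_j)$ is a pattern of $\mathcal F$, and it is sparse. By Lemma 6(2), so is $(U_{j,s})$. This proves the claim.

Lemma 12 with $u=2$ now bounds the number of patterns of each shape by $2^{6E+2c_0k^2E}$. By Lemma 11(2), the number of boxes is at most $2^{7E+2c_0k^2E}\binom{m+E}{E}$. ∎

***What if there are few chores?*** Lemma 12 gives a coarser estimate in the range not covered by Theorem 1.

**Corollary 13.** *Let $1\le m\le E$, and let $\ell\ge2$ be the largest integer with $\mathrm{ex}_k(n,\ell)\ge m$. The maximum of $|\mathcal F_k(\mathbf v)|$ over non-degenerate $\mathbf v$ lies between $\ell^m$ and $\ell^{O(k^2m)}$.*

*Proof.* For the lower bound, apply Lemma 9 to $m$ sets of size $\ell$, with one chore each. For the upper bound, use Lemma 12 with $u=\ell+1$. ∎

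## 5 Three agents: an exact count

*Proof of Theorem 2.* There are exactly $\binom{m+2}2$ indivisible Pareto optimal allocations (Lemma 15 in the Appendix). Call an indivisible allocation *stuck* if it is pairwise optimal but not Pareto optimal. We will map the stuck allocations injectively to the cyclic triangles of a tournament.

Index the agents modulo $3$. Represent chore $j$ by the vector $w^j$ with coordinates
$$w^j_i=\ln|v_{i,j}|-\ln|v_{i+1,j}|.$$
They sum to zero, and no two chores tie in a coordinate. Pairwise optimality means that, for each $i$, coordinate $i$ is smaller on every chore of agent $i$ than on every chore of agent $i+1$. Define a tournament by drawing $j\to j'$ when $w^{j'}$ exceeds $w^j$ in two coordinates.

*Upper bound.* A stuck allocation has a profitable three-agent cycle in exactly one direction, because $R_{i,i'}R_{i',i}\le1$ for all pairs.

Suppose first that chores are passed from $i$ to $i+1$. Let $j_i$ be the chore of agent $i$ with the largest coordinate $i$, and put $\mu_i=w_i^{j_i}$. Then $\mu_1+\mu_2+\mu_3>0$. Pairwise optimality gives $w_i^{j_{i+1}}>\mu_i$ for all $i$. Consequently,
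$$w_i^{j_{i-1}}=-\mu_{i-1}-w_{i+1}^{j_{i+2}}<-\mu_{i-1}-\mu_{i+1}<\mu_i.$$
Thus
$$w_i^{j_{i-1}}<w_i^{j_i}<w_i^{j_{i+1}}\quad\text{for all }i.\tag{4}$$
The allocation is recovered from $\mu$ by three mutually exclusive conditions:
$$j\text{ goes to }i\iff w_i^j\le\mu_i\ \text{ and }\ w_{i-1}^j>\mu_{i-1}.\tag{5}$$

In the other direction, let $j_i$ be the chore of agent $i+1$ with the smallest coordinate $i$, and again put $\mu_i=w_i^{j_i}$. Now $\sum_i\mu_i<0$, and the symmetric computation gives (4). The allocation is recovered by
$$j\text{ goes to }i\iff w_i^j<\mu_i\ \text{ and }\ w_{i-1}^j\ge\mu_{i-1}.\tag{6}$$

In both cases, (4) shows that $\{j_1,j_2,j_3\}$ is a cyclic triangle whose coordinatewise median is $\mu$. The triangle determines $\mu$, the sign of $\sum_i\mu_i$, and hence the allocation. By the classical count of [KB40], a tournament with out-degrees $d_j$ has
$$\binom m3-\sum_j\binom{d_j}2\le\frac{m^3-m}{24}$$
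cyclic triangles.

*Lower bound.* Let $m=3^h$, and put
$$g_1=(0,-1,1),\qquad g_2=(1,0,-1),\qquad g_3=(-1,1,0).$$
Index the chores by strings $\sigma\in\{1,2,3\}^h$. For a sufficiently small $\varepsilon>0$, set $w^\sigma=\sum_{s=1}^h\varepsilon^sg_{\sigma_s}$. Perturb these vectors by $O(\varepsilon^{h+1})$, keeping zero sums, to obtain a non-degenerate problem.

Take strings $j_1,j_2,j_3$ that share their first $s-1$ letters and whose next letters are $1,2,3$, respectively. They satisfy (4). Their median $\mu$ is within $O(\varepsilon^{s+1})$ of the partial sum $o$ given by the common prefix. Non-degeneracy gives $\sum_i\mu_i\ne0$.

For every chore $j$, the vector $w^j-o$ has zero sum and maximum norm at least $\varepsilon^s/2$. So $w^j$ is strictly above $\mu$ in one coordinate and strictly below it in another. Each of the rules (5) and (6) therefore assigns every chore to exactly one agent.

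Use (5) if $\sum_i\mu_i>0$, and (6) otherwise. The resulting allocation is pairwise optimal. By (4), it gives $j_i$ to $i$ in the first case and to $i+1$ in the second. It is thus stuck, and its triangle is $\{j_1,j_2,j_3\}$. The number of such triples is
$$\sum_{s=1}^h3^{s-1}\,27^{h-s}=\frac{m^3-m}{24}.\qquad∎$$

**Remark.** A Steiner triple system on $[n]$ is sparse for $k=2$ and has $E/3$ members. Place the above problem on each triple, so that $m=3^hE/3$. Lemma 9 gives at least $(9/8)^{E/3}(m/E)^E$ pairwise optimal allocations. For $k=2$, a factor exponential in $E$ is therefore necessary in Theorem 1(1).

## 6 Random values

*Proof of Theorem 3.* Constants in this proof may depend on $n$, $\delta$ and the density. Call an indivisible allocation *balanced* if everyone gets at least $\delta m$ chores.

Let $a\in\mathbb R^n$ be a random column of log-disutilities. For an array $s=(s_{i,i'})_{i\ne i'}$, put
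$$W_i(s)=\{a:a_i-a_{i'}\le s_{i,i'}\text{ for all }i'\neq i\},\qquad\varphi(s)=\sum_i\Pr\big(a\in W_i(s)\big).$$
The function $\varphi$ is Lipschitz because the density is bounded. For a balanced allocation $x$, let $s^x=\ln R$. Since the columns are independent,
$$\mathbb E\,\#\{x\text{ balanced}:s^x\le s\}\le\varphi(s)^m.\tag{7}$$

*Step 1: estimating $\varphi$.* Taking maxima over distinct agents, define
$$\sigma(s)=\max|s_{i,i'}+s_{i',i}|,\qquad\rho(s)=\max|s_{i,i'}+s_{i',i''}+s_{i'',i}|.$$
Fix a constant $K\ge1$. Call $s$ *admissible* if its entries lie in $[-K,K]$ and $s_{i,i'}+s_{i',i}\le0$ for all pairs. We claim that admissible arrays satisfy
$$1-\varphi(s)=\Theta\big(\sigma(s)+\rho(s)^2\big).\tag{8}$$

First consider an antisymmetric array $t$. Say that $i$ beats $i'$ if $a_i-a_{i'}<t_{i,i'}$. Then $1-\varphi(t)$ is the probability that nobody beats everybody, and this event requires a cyclic triple.

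A triple is cyclic when $(a_i-a_{i'},a_{i'}-a_{i''})$ lies in a triangle of area $(t_{i,i'}+t_{i',i''}+t_{i'',i})^2/2$, contained in a fixed bounded region. This gives the upper bound $O(\rho(t)^2)$. For the matching lower bound, take the triple attaining $\rho(t)$. Require also that $a_i\in[0,1]$ and that all entries outside the triple exceed a large constant. The density is bounded below on compact sets, so this event has probability $\Omega(\rho(t)^2)$.

For a general admissible $s$, put $t_{i,i'}=(s_{i,i'}-s_{i',i})/2$. Then $t\ge s$, and the largest entry of $t-s$ is $\sigma(s)/2$, say at $(i,i')$. The set $W_i(t)\setminus W_i(s)$ contains every $a$ with
$$a_i\in[0,1],\qquad s_{i,i'}<a_i-a_{i'}\le t_{i,i'},\qquad\text{all other entries above }K+1.\tag{9}$$
Together with the Lipschitz property, this gives $\varphi(t)-\varphi(s)=\Theta(\sigma(s))$. Since $|\rho(s)^2-\rho(t)^2|=O(\sigma(s))$, claim (8) follows.

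*Step 2: upper bounds.* Call a column *wide* if two of its entries differ by more than $K$. For $K$ large, the probability of having at least $\delta m$ wide columns is exponentially small. The matrix is almost surely non-degenerate, so by Theorem 1 this event contributes $o(1)$ to the expectation. Outside it, every balanced pairwise optimal $x$ has $s^x\ge-K$, and hence $s^x$ is admissible.

Round the entries of an admissible array up to multiples of $1/m$, obtaining $\bar s$. By (8) and the Lipschitz property,
$$\varphi(\bar s)^m\le C\exp\big(-c'm(\sigma(\bar s)+\rho(\bar s)^2)\big).\tag{10}$$
By (7), it suffices to sum (10) over the rounded arrays. Such an array is determined by three groups of multiples of $1/m$:

- the $n-1$ entries $\bar s_{1,i}$, each contributing a factor $O(m)$ to the sum;
- the sums $\bar s_{i,i'}+\bar s_{i',i}$, each contributing $O(1)$;
- the $\binom{n-1}2$ sums $\bar s_{1,i}+\bar s_{i,i'}+\bar s_{i',1}$ with $1<i<i'$, each contributing $O(\sqrt m)$.

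The resulting exponent is $n-1+\frac12\binom{n-1}2=(n-1)(n+2)/4$.

For $k\ge3$, we need only the admissible arrays whose sums around a triangle are non-positive in both directions. The two sums add up to at least $-3\sigma$, so $\rho\le3\sigma$. We may then replace $\rho^2$ by $\rho$ in (10), after changing the constants. The third group now contributes $O(1)$, and the bound becomes $O(m^{n-1})$.

*Step 3: lower bounds.* For $k\ge3$, Lemma 15 supplies $\Theta(m^{n-1})$ balanced Pareto optimal allocations.

For $k=2$, fix a small $\varepsilon>0$. Consider the antisymmetric arrays $t$ with entries in $\frac1m\mathbb Z$ such that
$$|t_{1,i}|\le\varepsilon,\qquad|t_{1,i}+t_{i,i'}+t_{i',1}|\le m^{-1/2}.$$
There are $\Theta(m^{(n-1)(n+2)/4})$ of them, and each has $\rho(t)\le3m^{-1/2}$. By (8), with probability $\varphi(t)^m=\Omega(1)$, every column lies in some $W_i(t)$. This defines a pairwise optimal allocation $x$.

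Conditionally on this event, the columns remain independent. Since $\Pr(a\in W_i(0))=1/n>\delta$, the allocation is balanced with probability $1-o(1)$ when $\varepsilon$ is small. Fix a constant $A$. For each pair $(i,i')$, a column falls in a slab of type (9) and width $A/m$ with probability $\Omega(A/m)$. For $A$ large, therefore, $x$ is balanced and satisfies $t-A/m\le s^x\le t$ with conditional probability at least $1/2$.

A given allocation satisfies these inequalities for only $O(1)$ arrays $t$. Summing over $t$ proves the lower bound. ∎

## 7 Degenerate problems

With identical agents, all graphs are Pareto optimal. In the presence of ties, it is thus natural to count only the graphs that are maximal under inclusion. Even this count can have an exponent above $\mathrm{ex}_k(n)$, which is $O(n^{3/2})$ for $k\ge4$.

**Proposition 14.** *Let $k\ge4$ and $p,q\ge1$. Some problem with $n=(k+2)p$ agents and $m=2qp^2+(k-2)p$ chores has at least $q^{p^2}$ inclusion-maximal $k$-wise optimal graphs.*

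*Proof.* The agents are the pairs $(l,\alpha)$, with a layer $l$ taken modulo $k$ and $\alpha\in[p]$. Each agent in layers $1$ and $3$ also has a twin in the same layer. We list the chores by their log-disutilities; all unlisted entries exceed $kq$.

- For $l\notin\{1,3\}$ and each $\alpha$, one chore costs $0$ for $(l,\alpha)$ and $(l+1,\alpha)$.
- For all $\alpha,\beta\in[p]$ and $t\in[q]$, chore $A_{\alpha,\beta,t}$ costs $0$ for $(1,\alpha)$ and its twin, and $-t$ for $(2,\beta)$.
- For the same indices, chore $B_{\alpha,\beta,t}$ costs $0$ for $(3,\beta)$ and its twin, and $q+1-t$ for $(4,\alpha)$.

For $s\in[q]^{p\times p}$, define a graph $G_s$ as follows. A chore of the first kind goes to $(l,\alpha)$. Every other chore is joined to its twin agent. In addition, $A_{\alpha,\beta,t}$ is joined to $(1,\alpha)$ if $t\le s_{\alpha,\beta}$, and $B_{\alpha,\beta,t}$ is joined to $(3,\beta)$ if $t\le q+1-s_{\alpha,\beta}$.

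A profitable cycle with at most $k$ agents can use only listed entries. Each step then either advances one layer or moves between twins. If no step advances, the product is $1$. Otherwise the cycle has exactly $k$ steps, all advancing, and visits
$$(1,\alpha),\ (2,\beta),\ (3,\beta),\ (4,\alpha),\ \dots,\ (k,\alpha).$$
If it uses $A_{\alpha,\beta,t}$ and $B_{\alpha,\beta,t'}$, then $\ln\pi=t+t'-q-1\le0$. So $G_s$ is $k$-wise optimal.

If $s_{\alpha,\beta}>s'_{\alpha,\beta}$, the union $G_s\cup G_{s'}$ has such a cycle with $\ln\pi=s_{\alpha,\beta}-s'_{\alpha,\beta}>0$. Hence no maximal $k$-wise optimal graph contains two of the graphs $G_s$. ∎

## 8 Concluding remarks

**Goods.** With strictly positive values, a cycle is profitable when its product is below $1$ [SS22, Lemma 2.1]. Replacing $v_{i,j}$ by $-1/v_{i,j}$ therefore transfers all our results to goods.

**The constant.** We do not know whether $2^{ck^2}$ in Theorem 1 can be replaced by an absolute constant. This matters when the groups grow with the number of agents.

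**Ties.** For fixed $k\ge4$, Proposition 14 shows that ties can make the exponent at least quadratic in $n$. We leave its exact value open.

## Appendix: Standard counting arguments

*Proof of Lemma 11.* We use induction on $m$; the case $m=0$ is immediate. Let $\mathcal F'$ be the projection to the first $m-1$ coordinates, and put
$$\mathcal F_T=\{y\in[n]^{m-1}:\{y\}\times T\subseteq\mathcal F\}.$$
Every pattern of $\mathcal F'$ is a pattern of $\mathcal F$. For $|T|\ge2$, so is every pattern of $\mathcal F_T$ with $T_m=T$ appended. All these patterns are distinct.

For item 1, a word of $\mathcal F'$ with $p$ extensions lies in $\mathcal F_T$ for $\binom pr$ sets $T$ of size $r$. Since $p\le r-1+\binom pr$,
$$|\mathcal F|\le(r-1)|\mathcal F'|+\sum_{|T|=r}|\mathcal F_T|,$$
and the induction hypothesis applies.

For item 2, let $b(\cdot)$ count boxes. Take a box $B$ of $\mathcal F'$, and let $p$ be the number of agents $i$ with $B\times\{i\}\subseteq\mathcal F$. Then $B$ extends to $2^p-1$ boxes of $\mathcal F$. It is also a box of $\mathcal F_T$ for $2^p-p-1$ sets $T$ with $|T|\ge2$. Since $2^p-1\le1+2(2^p-p-1)$,
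$$b(\mathcal F)\le b(\mathcal F')+2\sum_{|T|\ge2}b(\mathcal F_T),$$
and the induction hypothesis applies again. ∎

The last fact is known in the language of tropical geometry [DS04].

**Lemma 15.** *A non-degenerate problem has exactly one indivisible Pareto optimal allocation for each vector of bundle sizes, and hence $\binom{m+n-1}{n-1}$ in total.*

*Proof.* Passing whole chores along a trading cycle preserves the sizes and lowers $\sum_j\ln|v_{x_j,j}|$ by $\ln\pi$. So an allocation minimizing this sum for the given sizes is Pareto optimal.

Let $x\ne y$ have the same sizes. The arcs $x_j\to y_j$ with $x_j\ne y_j$ form a digraph in which every in-degree equals the out-degree, so it has a simple directed cycle. By non-degeneracy, either this cycle is profitable at $x$ or its reverse is profitable at $y$. ∎
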